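# Search and Placement in Tiered Cache Networks with Stationary Entry: A Depth-Independent Guarantee from (1+δ) Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tiered cache network, a request explores a domain by a random walk and moves one tier up when its timer expires. Domingues et al. posed the problem of choosing placement and timers together under average storage constraints, and solved special cases for a single fully connected domain.

We give a polynomial-time approximation algorithm for any tree of domains, any content demands and any irreducible Markov walk in each domain. We assume that requests enter a domain according to the stationary distribution of its walk. The benchmark is the best policy with fixed timers and arbitrarily coordinated caches. Up to an arbitrarily small additive error, our policy exceeds the storage and custodian load budgets by at most a factor $1+\delta$, and its mean delay is within $O(\delta^{-2})$ of the benchmark. This factor depends neither on the topologies nor on the number of tiers.

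The policy replaces timers by router-dependent exit rates. If the benchmark uses exponential timers, so does our policy, and the factor is $(1+\delta)(1+1/\delta)$. In contrast, with hard capacities and no extra storage, no constant factor is achievable even for two tiers, unless P = NP.

## 1. Introduction

Random walks let a cache network find nearby replicas without maintaining content routing tables. The price is that search and placement become entangled. A replica is useful only if searches last long enough to meet it, and a long search is useful only if there are enough replicas.

Domingues, de Souza e Silva, Leão, Menasché and Towsley [1] introduced a tiered architecture in which to study this interaction. Their domains are logical cliques, and each cache stores a content independently of the others. They formulated the joint optimization problem for one tier. They then optimized search for a given placement, and placement for several given search strategies. The joint problem was left open.

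Two obstacles appear in a general hierarchy. First, the performance of a domain depends on the joint distribution of its cache contents, an object of exponential size. Second, miss probabilities multiply on the way to the custodian. An algorithm that loses a factor of two in the miss probability of each domain may lose $2^M$ over $M$ tiers.

This leads to three questions.

1. Can one match the miss probability of an arbitrarily coordinated domain, knowing only how often each cache holds the content?
2. Can search and placement be optimized jointly with a loss that does not grow with the number of tiers?
3. Does a small amount of extra storage change what can be computed?

We answer these questions for requests that enter each domain at a stationary position of its walk. The stateless model of [1] has this property. Our contributions are as follows.

**A replacement theorem.** Take any random placement in a domain and any fixed time to live (TTL). From the occupancy probabilities and the TTL alone, we build a new placement and a stateless exit rule. Each occupancy probability grows by at most a factor $1+\delta$, and the mean search time by at most $120(1+1/\delta)^2$. The miss probability does not grow at all (Theorem 4.6). The walk need not be reversible.

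**Joint optimization at any depth.** Search times add across tiers, so this loss does not compound. We turn the replacement theorem into a polynomial-time algorithm for the joint problem under average storage constraints and a custodian load budget (Theorem 5.1). Its guarantee against timer policies is independent of $M$. Against arbitrary stopping rules we obtain a factor $O(M/\delta^2)$ (Corollary 5.2).

**Hard capacities.** The guarantee persists under hard capacities, with $1+O(\delta)$ times the storage plus a logarithmic number of slots (Proposition 6.1). With hard capacities and no extra storage, approximation within any constant is NP-hard for two cliques in series (Proposition 6.2).

Section 2 reviews earlier work and Section 3 defines the system. Section 4 analyzes one domain, and Section 5 optimizes the hierarchy. Section 6 treats hard capacities. Sections 7 and 8 discuss limitations and conclude.

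## 2. Background and Related Work

### 2.1 Search and Placement

Cohen and Shenker [2] showed that square-root replication is optimal for uniform random probing. The model of [1] recovers this rule for long searches. Static placement with random-walk routing is NP-hard under several design goals [3].

For arbitrary topologies, Ioannidis and Yeh [4, 5] obtain a $1-1/e$ approximation of the *caching gain*, with fixed or optimized routes. Greedy selection of targets for random walks has guarantees of the same kind [6, 7]. A guarantee on the gain does not bound the ratio of delays: it allows a constant miss probability when the optimum almost never misses.

For a related Laplacian objective, Fornace and Lindsey [8] bound the excess of $k$ greedy targets over the best $s$ targets by an additive term that decays exponentially in $k/s$. Constant factors for the cost itself are known when every request is routed to its nearest replica [9], which requires knowing where the replicas are. We know of no published delay guarantee for tiered random-walk search that is independent of the number of tiers.

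### 2.2 Tools

Our placements are the root sets of random spanning forests, which can be sampled by Wilson's algorithm [10]. Avena and Gaudillière [11] proved that these sets are determinantal and computed their mean hitting times. Proposition 4.1 is a version of their identities.

Several other ingredients are also standard:

- Fitting a determinantal law to prescribed marginals is maximum-entropy rounding [12].
- Recovering a Markov stopping rule from its occupation measure is a familiar device in constrained control [13].
- The optimization follows the round-or-cut method [14].
- The form $(1+\delta,\,1+1/\delta)$ of our tradeoff recalls Lin and Vitter's result for metric medians [15].

What we add is the comparison with an arbitrary placement at no loss in miss probability (Propositions 4.3–4.5 and Appendix A), and its use across tiers.

## 3. System Architecture

### 3.1 Tiers and Domains

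The domains form a rooted tree with $M$ tiers, and the custodian sits above the root. Domain $d$ has a finite set $V_d$ of cache-routers. Forwarding a request from $d$ to its parent takes mean time $t_d\ge0$. At the root, $t_d$ is the custodian's delay.

There are $C$ contents of unit size. Exogenous requests for content $c$ arrive at domain $d$ at an arbitrary rate $\Lambda_{c,d}\ge0$. We normalize the sum of these rates to one.

### 3.2 Random Walk Search

Each domain has an irreducible continuous-time Markov chain on $V_d$, with generator $-H_d$ and stationary distribution $\pi_d$.

**Stationary entry.** Every request that enters $d$, from a user or from a child domain, starts at an independent sample of $\pi_d$.

The request walks until it meets a replica or a stopping rule sends it to the parent. We use three kinds of rule:

- a *fixed timer*, or TTL, of length $T\in[0,\infty]$;
- an *exponential timer* of mean $T\in[0,\infty]$;
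- *exit rates* $\mu\ge0$, under which a request at router $v$ leaves the domain at rate $\mu_v$.

Exit rates require no state in the request. An exponential timer corresponds to constant $\mu$. As in the stateless model of [1], the placement does not change during a search.

### 3.3 Placement Policies

A *configuration* for content $c$ specifies a replica set $S_d\subseteq V_d$ and a stopping rule in every domain. Let $a_d$ be the mean search time in $d$, and let $\beta_d$ be the probability that the search fails. The request rates satisfy

$$\lambda_d=\Lambda_{c,d}+\sum_{d'\text{ child of }d}\beta_{d'}\lambda_{d'}.$$

The content's contributions to the mean delay and to the custodian load are

$$\sum_d\lambda_d(a_d+\beta_dt_d)\qquad\text{and}\qquad \beta_{\rm root}\lambda_{\rm root}.\tag{1}$$

A *policy* is a probability distribution over configurations for each content. Its mean delay and custodian load are the expectations of (1), summed over contents. Its *occupancy* at router $v$ is the expected number of contents stored there.

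A policy may correlate caches and timers arbitrarily, within and across domains. Independent reinforced counters [1] are one example.

## 4. Analytical Model

In this section we fix one domain and one content, and drop their subscripts. Write $\langle f,g\rangle=\sum_v\pi_vf_vg_v$ and $\langle f\rangle=\langle f,\mathbf 1\rangle$. A vector added to a matrix stands for a diagonal matrix. Let $\tau_S$ be the hitting time of $S$, and let $e_\kappa$ be an independent exponential time of rate $\kappa$.

The time-reversed walk has generator $-H^\dagger$, where $\dagger$ denotes the adjoint for $\langle\cdot,\cdot\rangle$. **Throughout this section, $P_w$ and $P_\pi$ refer to the reversed walk.** By stationarity, $\tau_S$ has the same distribution for both walks started from $\pi$. Moreover, a search with TTL $T$ expires at router $w$ with probability $\pi_wP_w(\tau_S>T)$.

### 4.1 Forest Placements

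Split $V$ into a set $V_1$ of *pinned* routers, which always store the content, and its complement $V_0$. Let $A$ be the restriction of $H^\dagger$ to $V_0$. Matrices and vectors below are indexed by $V_0$, and vectors are extended by zero to $V_1$.

We use the following standard facts. For $m\ge0$, the matrix $L=A+m$ is invertible unless $V_1=\emptyset$ and $m=0$. The entry $(L^{-1})_{wv}$ is the expected time spent at $v$ by the walk from $w$, killed at rate $m$ and on entering $V_1$. Hence $L^{-1}$ is nonnegative and decreases as $m$ increases. The strong Markov property gives

$$(L^{-1})_{wv}/(L^{-1})_{vv}=P_w(\text{the walk reaches }v\text{ alive})\le1.\tag{2}$$

Take weights $q\ge0$ and exit rates $\mu\ge0$ such that $W^\mu=(A+\mu+q)^{-1}$ exists. The *forest placement* $F$ has the law

$$\Pr(F=V_1\cup I)=\frac{\det\big((A+\mu)_{V_0\setminus I}\big)\prod_{v\in I}q_v}{\det(A+\mu+q)},\qquad I\subseteq V_0,\tag{3}$$

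where the subscript denotes a principal submatrix.

**Proposition 4.1.** *For $v\in V_0$, $\Pr(v\in F)=q_vW^\mu_{vv}$. A search for $F$ with exit rates $\mu$ spends expected time at most $\pi_w(W^\mu\mathbf 1)_w$ at router $w$. It therefore exits from $w$ with probability at most $\pi_w\mu_w(W^\mu\mathbf 1)_w$.*

*Proof.* Put $L=A+\mu$ and $q^I=\prod_{v\in I}q_v$. Principal submatrices of $L$ are M-matrices, so their determinants and adjugates are nonnegative. Multilinearity gives

$$\det(L+q)=\sum_Iq^I\det L_{V_0\setminus I},\qquad \operatorname{adj}(L+q)_{wv}=\sum_{I\not\ni v,w}q^I\operatorname{adj}(L_{V_0\setminus I})_{wv}.$$

The first identity shows that (3) is a probability law. It also gives $\Pr(v\in F)=q_v\,\partial_{q_v}\log\det(L+q)=q_vW^\mu_{vv}$.

The second identity shows that $E[(L_{V_0\setminus F})^{-1}]\le W^\mu$ entrywise, with the inverses padded by zeros. Given $F$, the forward search spends expected time $\pi_w((L_{V_0\setminus F})^{-1}\mathbf 1)_w$ at $w$. ∎

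Conditioning on $v\in F$ amounts to pinning $v$, and conditioning on $v\notin F$ amounts to setting $q_v=0$. So $F$ can be sampled in polynomial time, one router at a time.

Now fix $\kappa>0$ and $\varepsilon\in(0,1)$, and define

$$W=(A+\kappa+q)^{-1},\qquad u=\kappa W\mathbf 1,\qquad y_v=\begin{cases}q_vW_{vv},&v\in V_0,\\1,&v\in V_1.\end{cases}$$

Let $\sigma$ be the time at which the reversed walk is killed, either at rate $q$ or by entering $V_1$. Then $u_w=P_w(e_\kappa<\sigma)$. From the definition of $u$, and since $A\mathbf 1\ge0$,

$$(A+q)u=\kappa(\mathbf 1-u),\qquad Wq\le\mathbf 1-u.\tag{4}$$

We say that $(V_1,q)$ *covers* $x\in[0,1]^V$ if $x_v\le(1-\varepsilon)y_v$ for all $v\in V_0$.

**Proposition 4.2.** *Every $x\in[0,1]^V$ is covered by a pair $(V_1,q)$ with $y_v=\min\{1,x_v/(1-\varepsilon)\}$ for all $v$.*

*Proof.* Pin the routers with $x_v\ge1-\varepsilon$, and put $q_v=0$ where $x_v=0$. On the remaining routers, (3) with $\mu=\kappa$ is an exponential family with parameters $\log q_v$. It gives positive probability to every subset of these routers. Its mean therefore takes every value in the open unit cube. ∎

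### 4.2 Miss Probability Under an Exponential Timer

Put $\kappa'=\kappa/\varepsilon$, $Z=(A+\kappa'+q)^{-1}$ and $g=\kappa'Z^\dagger\mathbf 1$. Define the affine function

$$\Psi(x)=\langle g\rangle-\sum_{v\in V_0}x_v\,\frac{\pi_vg_vu_v}{\kappa W_{vv}}.$$

**Proposition 4.3.**

1. *For every $S\subseteq V$, $\Psi(\mathbf 1_S)\le P_\pi(\tau_S>e_{\kappa'})$.*
2. *If $(V_1,q)$ covers $x$, then $\Psi(x)\ge\langle u\rangle$.*

*Proof.* A walk that is still alive has not visited $V_1$. A union bound on the event $\{e_{\kappa'}<\sigma\}$ gives

$$P_\pi(\tau_S>e_{\kappa'})\ge P_\pi(e_{\kappa'}<\sigma)-\sum_{v\in S\cap V_0}P_\pi(\tau_v\le e_{\kappa'}<\sigma).$$

The first term is $\langle\kappa'Z\mathbf 1\rangle=\langle g\rangle$. By (2) and the strong Markov property,

$$P_\pi(\tau_v\le e_{\kappa'}<\sigma)=\sum_w\pi_w\frac{Z_{wv}}{Z_{vv}}\,\kappa'(Z\mathbf 1)_v=\pi_vg_v\frac{(Z\mathbf 1)_v}{Z_{vv}}.$$

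We can write

$$\frac{(Z\mathbf 1)_v}{Z_{vv}}=\sum_w\frac{\pi_w}{\pi_v}\frac{Z^\dagger_{wv}}{Z^\dagger_{vv}}.$$

By (2) for the forward walk, this is a positive combination of hitting probabilities. It can only increase when $\kappa'$ is lowered to $\kappa$. So it is at most $(W\mathbf 1)_v/W_{vv}=u_v/(\kappa W_{vv})$, which proves part 1.

For part 2, the covering condition gives

$$\Psi(x)\ge\langle g\rangle-\frac{1-\varepsilon}{\kappa}\langle g,qu\rangle.$$

From (4) we get $\kappa'Z\mathbf 1-u=(\kappa'-\kappa)Z(\mathbf 1-u)$. Averaging against $\pi$ and using (4) again,

$$\langle g\rangle-\langle u\rangle=(1-\varepsilon)\langle g,\mathbf 1-u\rangle=\frac{1-\varepsilon}{\kappa}\langle g,(A+q)u\rangle.$$

Therefore

$$\Psi(x)\ge\langle u\rangle+\frac{1-\varepsilon}{\kappa}\langle g,Au\rangle.$$

Appendix A proves that $\langle g,Au\rangle\ge0$. ∎

### 4.3 Miss Probability Under a Fixed TTL

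An exponential timer sometimes expires early, and so abandons requests that a fixed TTL would almost surely serve. To compete with a TTL, we first bound its miss probability from below, router by router. We then design exit rates whose misses stay within that bound.

In this subsection $0<T<\infty$, $\varepsilon\le1/6$, and

$$\kappa=\frac{\varepsilon^2}{3T}.$$

We assume that $V_1\ne\emptyset$ or $q\neq0$, so that $A+q$ is invertible. Define

$$s=3(A+T^{-1}+q)^{-1}\mathbf 1,\qquad b=(A+q)s=3\cdot\mathbf 1-s/T.$$

Then $b_w=3E_w[e^{-\sigma/T}]$. Since $e<3$ and $\kappa\le T^{-1}$,

$$b_w\ge P_w(\sigma\le T),\qquad 0\le s_w\le3T,\qquad s\le3u/\kappa.\tag{5}$$

For $w\in V_0$, define the affine function

$$\phi_w(x)=1-b_w-\frac1{1-\varepsilon}\sum_{v\in V_0}x_v\frac{W_{wv}}{W_{vv}}.$$

**Proposition 4.4.**

1. *For every $S\subseteq V$, $\phi_w(\mathbf 1_S)\le P_w(\tau_S>T)$.*
2. *If $(V_1,q)$ covers $x$, then $\phi_w(x)\ge u_w-b_w$.*

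*Proof.* If $\tau_S\le T$, then either $\sigma\le T$ or the walk reaches some $v\in S\cap V_0$ alive by time $T$. The first event has probability at most $b_w$. For the second, (2) gives

$$P_w(\tau_v\le T,\ \tau_v<\sigma)\le e^{\kappa T}E_w[e^{-\kappa\tau_v};\,\tau_v<\sigma]=e^{\kappa T}\frac{W_{wv}}{W_{vv}}.$$

Since $e^{\kappa T}\le e^{\varepsilon}\le1/(1-\varepsilon)$, part 1 follows.

If $(V_1,q)$ covers $x$, the last term of $\phi_w(x)$ is at most $(Wq)_w$ in absolute value. By (4), this is at most $1-u_w$. ∎

We now prescribe the exit distribution and solve for the rates that produce it:

$$\nu=(u-b)_+,\qquad \ell=(A+q)^{-1}(\mathbf 1-\nu),\qquad \mu_w=\nu_w/\ell_w.\tag{6}$$

Irreducibility gives $\nu_w\le u_w<1$. Thus $\ell_w>0$, and $\mu$ is well defined.

Changing the exit rates from $\kappa$ to $\mu$ also changes the law (3). The main point of the next proposition is that no occupancy probability grows by much.

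**Proposition 4.5.** *Use the forest placement and the exit rates $\mu$ of (6). Then:*

1. *the search exits from $w$ with probability at most $\pi_w\nu_w$;*
2. *the mean search time is at most $4\langle u\rangle/\kappa$;*
3. *$\Pr(v\in F)\le y_v/(1-2\varepsilon)$ for every $v$.*

*Proof.* By (6), $(A+\mu+q)\ell=\mathbf 1$, so $\ell=W^\mu\mathbf 1$. Proposition 4.1 gives part 1, and bounds the mean search time by $\langle\ell\rangle$.

By (4),

$$\mathbf 1-\nu\le\mathbf 1-u+b=(A+q)(u/\kappa+s).$$

Applying the nonnegative matrix $(A+q)^{-1}$ gives

$$\ell\le u/\kappa+s.\tag{7}$$

Part 2 follows from (5) and (7).

For part 3, (7) gives

$$1-\frac{\mu_w}{\kappa}\le1-\frac{u_w-b_w}{u_w+\kappa s_w}\le\frac{b_w+\kappa s_w}{u_w}.$$

Let $J=\{w\in V_0:u_w\le\varepsilon\}$. Using the last bound outside $J$, and $\mu\ge0$ on $J$,

$$(\kappa-\mu)_+\le\kappa\mathbf 1_J+\frac{\kappa}{\varepsilon}(b+\kappa s).$$

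The quantity $(\kappa W\mathbf 1_J)_v$ is the probability that the walk from $v$ is alive and in $J$ at time $e_\kappa$. From its first entrance to $J$, the walk survives until $e_\kappa$ with probability at most $\varepsilon$, by memorylessness. So $(\kappa W\mathbf 1_J)_v\le\varepsilon$.

Also $b+\kappa s=(A+\kappa+q)s$, so $W(b+\kappa s)=s$. Combining these facts with (5),

$$\big(W(\kappa-\mu)_+\big)_v\le\varepsilon+3\kappa T/\varepsilon=2\varepsilon.$$

Finally, use the identity $W^\mu-W=W\operatorname{diag}(\kappa-\mu)W^\mu$ and the bound $W^\mu_{wv}\le W^\mu_{vv}$ from (2):

$$W^\mu_{vv}\le W_{vv}+\sum_wW_{vw}(\kappa-\mu_w)_+W^\mu_{wv}\le W_{vv}+2\varepsilon W^\mu_{vv}.$$

Multiplying by $q_v$ proves part 3 on $V_0$. It is immediate on $V_1$. ∎

### 4.4 The Replacement Theorem

For $\delta\in(0,1]$ we use the following parameters.

| Timer | $\varepsilon$ | $\kappa$ | Exit rates | $K$ |
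|---|---|---|---|---|
| exponential, mean $T$ | $\delta/(1+\delta)$ | $\varepsilon/T$ | constant $\kappa$ | $1+1/\delta$ |
| fixed, length $T$ | $\delta/(3+3\delta)$ | $\varepsilon^2/(3T)$ | given by (6) | $120(1+1/\delta)^2$ |

**Theorem 4.6 (Replacement).** *Consider a domain with stationary entry and a fixed or exponential timer with parameter $T\in(0,\infty)$. For every $x\in[0,1]^V$ there are a forest placement $F$ and exit rates with $\Pr(v\in F)\le(1+\delta)x_v$ for all $v$, and with the following property.*

*Let $S$ be any random placement with $\Pr(v\in S)=x_v$ for all $v$. Suppose that under the given timer it has miss probability $\beta$ and mean search time $a$. Then the search for $F$ has miss probability at most $\beta$ and mean search time at most $Ka$.*

*For an exponential timer, the exit rates are constant.*

*Proof.* If $x=0$, take $F=\emptyset$ and $\mu=1/T$. Otherwise choose $(V_1,q)$ by Proposition 4.2.

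*Exponential timer.* Here $\kappa'=1/T$ and $a=T\beta$. Averaging Proposition 4.3(1) over $S$ gives

$$\Psi(x)\le\min\{\beta,\ a/T\}.\tag{8}$$

With $\mu=\kappa$, Proposition 4.1 gives occupancies $y_v\le(1+\delta)x_v$. It bounds the miss probability by $\langle u\rangle$ and the mean search time by $\langle u\rangle/\kappa$. By Proposition 4.3(2) and (8), these are at most $\beta$ and $a/\varepsilon=Ka$.

*Fixed timer.* Including the randomness of $S$ in the probabilities,

$$P_\pi(\tau_S>e_{\kappa'})=\int_0^\infty\kappa'e^{-\kappa't}P_\pi(\tau_S>t)\,dt\le\kappa'a+\beta.$$

Also $\beta\le a/T$. Averaging Propositions 4.3(1) and 4.4(1) over $S$ therefore gives

$$\Psi(x)\le(\kappa'+T^{-1})\,a,\qquad \langle\phi(x)_+\rangle\le\beta.\tag{9}$$

By Propositions 4.5(1) and 4.4(2), the new miss probability is at most $\langle\nu\rangle\le\langle\phi(x)_+\rangle\le\beta$.

By Propositions 4.5(2) and 4.3(2), the new mean search time is at most

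$$\frac{4\Psi(x)}{\kappa}\le4\Big(\frac1\varepsilon+\frac3{\varepsilon^2}\Big)a\le\frac{13a}{\varepsilon^2}\le Ka.$$

By Proposition 4.5(3), the occupancy at $v$ is at most

$$\frac{x_v}{(1-\varepsilon)(1-2\varepsilon)}\le\frac{x_v}{1-3\varepsilon}=(1+\delta)x_v.\qquad∎$$

**Remark.** The proof uses $S$ only through (8) or (9), which we call the *tests* for $(a,\beta)$. They have two properties that we need below.

- For any pair $(V_1,q)$ as above, the tests hold at $\mathbf 1_S$ for every set $S$ with mean search time at most $a$ and miss probability at most $\beta$.
- If the tests hold at a vector covered by $(V_1,q)$, the forest construction has miss probability at most $\beta$ and mean search time at most $Ka$.

## 5. Parameter Tuning

We now optimize all contents and domains together. The input consists of a network with rational parameters, storage budgets $B_v$ and a custodian load budget $\Lambda^*$. Taking $\Lambda^*=1$ removes the load constraint.

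### 5.1 Joint Placement and Search

**Theorem 5.1.** *Assume stationary entry. Choose either fixed or exponential timers, and let $K$ be as in Section 4.4. Suppose that some policy with such timers has occupancy at most $B_v$ at every router and custodian load at most $\Lambda^*$. Let $D^*$ be the infimum of the mean delay over these policies.*

*For rational $\delta,\eta\in(0,1]$, one can compute a policy with*

$$\text{occupancy at }v\le(1+\delta)B_v+\eta,$$
$$\text{custodian load}\le(1+\delta)\Lambda^*+\eta,$$
$$\text{mean delay}\le(1+\delta)KD^*+\eta.$$

*Computing and sampling the policy take time polynomial in the input size, $1/\delta$ and $\log(1/\eta)$. The policy uses exit rates. In the exponential case it uses exponential timers.*

*Proof.* Fix a delay target $D$. We will either find a suitable policy or show that no feasible timer policy has delay at most $D$.

*Step 1: labels.* Insert auxiliary nodes so that every node of the tree has at most two children. These nodes have no routers and no demand, and $a=t=0$, $\beta=1$. Let $n$ be the resulting number of nodes.

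Let $\mathcal G$ be a finite geometric grid with least element $\zeta$ and ratio $1+\delta/(10n)$. Write $\lceil\cdot\rceil_{\mathcal G}$ for rounding up to it.

A *label* for content $c$ at domain $d$ is a tuple $j=(r_1,r_2,T,a,\beta)$ of grid values. The number $r_i$ bounds the request rate from the $i$-th child, and is zero if that child is absent. Put

$$\lambda(j)=\Lambda_{c,d}+r_1+r_2,\qquad o(j)=\lceil\beta\lambda(j)\rceil_{\mathcal G},\qquad \Delta(j)=\lambda(j)(a+\beta t_d).$$

We discard labels for which $\beta\lambda(j)$ exceeds the grid. Labels of auxiliary nodes have $a=0$, $\beta=1$ and no timer. A labeling of the tree is *consistent* if each $r_i$ equals the value of $o$ at the corresponding child.

Every timer configuration yields a consistent labeling, by rounding from the leaves upward. Appendix B shows that, for any $\eta'>0$, a grid of size polynomial in the input size, $1/\delta$ and $\log(1/\eta')$ ensures the following:

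- each set $S_d$, under the timer in its label, meets the bounds $a$ and $\beta$ in that label;
- the labeled delay $\sum_d\Delta(j_d)$ and labeled load $o(j_{\rm root})$ are each at most $1+\delta$ times their values in (1), plus $\eta'/C$.

*Step 2: a linear program.* Let $p_{c,d,j}\ge0$ represent the probability of label $j$. Let $X_{c,d,j,v}\in[0,p_{c,d,j}]$ represent the probability that the label is $j$ and router $v$ stores $c$.

Require $\sum_jp_{c,d,j}=1$. For the $i$-th child $d'$ of $d$, and every $r\in\mathcal G$, require

$$\sum_{j:\,r_i=r}p_{c,d,j}=\sum_{j':\,o(j')=r}p_{c,d',j'}.\tag{10}$$

Finally, impose the budgets

$$\sum_{c,j}X_{c,d,j,v}\le B_v\qquad(v\in V_d),$$
$$\sum_{c,j}p_{c,{\rm root},j}\,o(j)\le(1+\delta)\Lambda^*+\eta',$$
$$\sum_{c,d,j}p_{c,d,j}\,\Delta(j)\le(1+\delta)D+\eta'.$$

By Step 1, a feasible timer policy with delay at most $D$ gives a solution.

*Step 3: round or cut.* Take a point that satisfies these constraints. For each real domain and each $p_{c,d,j}>0$, put $x=X_{c,d,j}/p_{c,d,j}$. Use the parameters of Section 4.4 for the timer in $j$. Appendix B computes a rational pair $(V_1,q)$ that covers $x$ and satisfies

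$$y_v\le x_v/(1-\varepsilon)+3\zeta.\tag{11}$$

Evaluate the tests at $x$, with the values $a$ and $\beta$ in $j$.

A failed test gives an affine inequality $f_0+\sum_vf_vx_v\le0$ that $x$ violates. For the test on $\langle\phi(x)_+\rangle$, we keep only the terms that are positive at $x$. By the remark after Theorem 4.6, every set that meets the label's bounds satisfies this inequality. Hence

$$f_0\,p_{c,d,j}+\sum_vf_vX_{c,d,j,v}\le0\tag{12}$$

cuts off the current point and is valid for every timer policy.

The pair $(V_1,q)$ depends on $x$ only through a rounding to multiples of $\zeta$. So the possible cuts (12) form a finite family, each of polynomial encoding length. Together with Step 2, they define a polytope.

The ellipsoid method finds a point of such a polytope, or proves it empty, in polynomial time given a separation oracle [16, Theorem 6.4.1]. Run it with the constraints of Step 2 and the cuts (12), and stop as soon as a point satisfies Step 2 and passes every test. Until then, every answer is a valid separating inequality. Every point of the polytope passes the tests. So we either obtain a passing point or learn that target $D$ is infeasible.

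*Step 4: the policy.* Given a passing point, treat the contents independently. Sample the root label from $p$. Given a parent's label, sample the label of its $i$-th child from $p$ conditioned on $o=r_i$. By (10), the labeling is consistent and has marginals $p$. Given the labels, sample the forest placements from Step 3 independently in the different domains, and use their exit rates.

Each domain then has miss probability at most its labeled $\beta$, and mean search time at most $K$ times its labeled $a$. By independence and induction from the leaves, the expected rate into a domain, given the labels, is at most $\lambda(j)$. The expected rate out is at most $o(j)$.

The custodian load is therefore at most $(1+\delta)\Lambda^*+\eta'$, and the mean delay is at most $K((1+\delta)D+\eta')$. By (11) and the occupancy bounds of Section 4, the occupancy at $v$ is at most $(1+\delta)B_v+5C\zeta$.

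Take $\eta'=\eta/(3K)$ and $\zeta\le\eta/(5C)$. Bisection on $D$ to accuracy $\eta'$, over the range given in Appendix B, completes the proof. ∎

### 5.2 Arbitrary Stopping Rules

A general rule may use the placement and the entire history of the walk in the current domain. Exponential timers compete with these rules too, at a loss linear in the depth.

**Corollary 5.2.** *Assume stationary entry. Let $D^{**}$ be the infimum of the mean delay over policies with arbitrary stopping rules that meet the budgets, and suppose it is finite. Within the time bound of Theorem 5.1, one can compute a policy with exponential timers whose occupancy is at most $(1+\delta)B_v+\eta$, whose custodian load is at most $(1+\delta)e^\delta\Lambda^*+\eta$, and whose mean delay is at most $O(M/\delta^2)D^{**}+\eta$.*

*Proof.* Suppose a rule has mean search time $a$ and miss probability $\beta$ for a set $S$. An exponential timer of mean $T$ fails only if the rule fails or the timer expires during the rule's search. Its miss probability is thus at most $\beta+a/T$, and its mean search time is at most $T\beta+a$.

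Take $T=Ma/(\delta\beta)$, with $T=\infty$ if $\beta=0$. The two bounds become $(1+\delta/M)\beta$ and $(1+M/\delta)a$.

Doing this in every domain multiplies the load by at most $e^\delta$ and the delay by at most $e^\delta(1+M/\delta)$. Apply Theorem 5.1 with load budget $(1+\delta/M)^M\Lambda^*$. ∎

## 6. Hard Capacities

### 6.1 With Extra Storage

Average constraints are usually enforced by slightly enlarging the buffers [1, 17]. The same argument applies here, because our policy samples different contents independently. Let $N$ be the total number of routers.

**Proposition 6.1.** *Let $\delta\le1/2$ and $m_v=(1+\delta)B_v+\eta$. The policy of Theorem 5.1 can be modified so that router $v$ never stores more than*

$$(1+\delta)m_v+\log_{1+\delta}(N/\delta)$$

*contents. Its mean delay and custodian load grow by at most a factor $1/(1-\delta)$.*

*Proof.* The number $Y_v$ of contents at $v$ is a sum of independent Bernoulli variables, with $E[Y_v]\le m_v$. So $E[(1+\delta)^{Y_v}]\le e^{\delta m_v}$. Since $(1+\delta)\ln(1+\delta)\ge\delta$, Markov's inequality bounds the overflow probability at $v$ by $\delta/N$.

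Resample until no router overflows. This conditions on an event of probability at least $1-\delta$. ∎

### 6.2 Without Extra Storage

**Proposition 6.2.** *If router $v$ may never store more than $B_v$ contents, approximating the minimum mean delay within any constant factor is NP-hard. This holds for two tiers, each consisting of one clique with stationary entry. It holds even if the algorithm may use arbitrary stopping rules while the benchmark uses $T=0$.*

*Proof.* We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [18, problem SP17]. The input is positive integers $\alpha_i,\alpha'_i,z_i$ for $1\le i\le m$, with $\sum z_i=\sum\alpha_i+\sum\alpha'_i$. The question is whether the $\alpha$'s can be paired with the $\alpha'$'s so that the sums are the $z$'s.

Let $k$ be the largest of the $\alpha_i$ and $\alpha'_i$, and let $\Gamma\ge2$ be an integer. Both domains have routers $0,\dots,k$, with $\pi_j$ proportional to $\Gamma^{-j}$. At rate one, the walk jumps to a fresh sample of $\pi$. Note that

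$$\pi_j\ge\Gamma^{-j}/2,\qquad \sum_{i\ge j}\pi_i\le\Gamma^{-j}.$$

Router $j$ has capacity $|\{i:\alpha_i>j\}|$ in the lower domain and $|\{i:\alpha'_i>j\}|$ in the upper one. Content $c\in\{1,\dots,m\}$ is requested in the lower domain at rate $\Gamma^{z_c}$; normalizing these rates does not affect ratios. Moving to the upper domain is free, and the custodian's delay is one.

Suppose a matching exists. If $z_c=\alpha_i+\alpha'_l$, store $c$ at the lower routers $j<\alpha_i$ and at the upper routers $j<\alpha'_l$. This respects the capacities. With $T=0$, each content contributes at most one to the delay, so the total is at most $m$.

Suppose no matching exists, and take any feasible placement. Let $f(c)$ and $f'(c)$ be the first routers in the two domains that do not store $c$. They exist because router $k$ has capacity zero. The capacities imply that the sorted values of $f$ are at most the sorted $\alpha$'s, and likewise for $f'$ and the $\alpha'$'s.

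If $f(c)+f'(c)\ge z_c$ for all $c$, equality of the total sums would give a matching. So some $c$ has $f(c)+f'(c)\le z_c-1$.

Consider a request that starts at a router without $c$, and let $p$ be the probability that it stays until its first jump. Jumps occur at rate one, so its expected wait at that router is $p$. If leaving costs $w$ in expectation, its expected cost is at least $p+(1-p)w\ge\min\{1,w\}$.

Applying this in the upper domain and then in the lower one, content $c$ contributes at least

$$\Gamma^{z_c}\pi_{f(c)}\pi_{f'(c)}\ge\Gamma/4.$$

The gap is $\Gamma/(4m)$, which exceeds any given constant for a suitable $\Gamma$ of polynomial size. ∎

## 7. Discussion

### 7.1 The Role of Coordination

The correlation in (3) cannot be dropped. Take one content and a clique of $N$ routers with $B_v=1/N$. Storing one copy at a uniformly random router gives a delay that tends to zero as the walk becomes fast.

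Independent caches with $\alpha<N$ times that storage leave the domain empty with probability at least $(1-\alpha/N)^N$. They then pay the custodian's delay. So independent placement has an unbounded delay ratio for every constant storage factor.

### 7.2 Threats to Validity

**Model.** Stationary entry is used throughout. Demand may vary arbitrarily across contents and domains, but within a domain it must follow $\pi_d$. We do not treat stateful walks or placements that change during a search. Congestion at the custodian is represented by a load budget and a fixed delay.

**Policy classes.** Against fixed TTLs, our policy uses one exit rate per router and content. We do not show that a depth-independent factor is attainable with fixed TTLs as the output. Against router-dependent stopping rules, our bound is the one in Corollary 5.2, which grows with $M$.

**Storage.** Proposition 6.2 concerns hard capacities. It remains open whether the factor $1+\delta$ can be removed under average constraints.

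**Computation.** The algorithm is centralized, needs the demands as input and relies on the ellipsoid method. The constant 120 has not been optimized.

## 8. Conclusion

Under stationary entry, the occupancy probabilities of a domain suffice to match the miss probability of any coordinated placement searched with a timer. The cost is slightly more storage and a constant factor in search time. Because nothing is lost in the quantity that multiplies across tiers, search and placement can be optimized jointly, against the best timer policy, with a guarantee that does not depend on the depth of the hierarchy.

## Appendix A. The Inequality $\langle g,Au\rangle\ge0$

It suffices to treat $V_1=\emptyset$. Indeed, pinning is the limit in which $q_v\to\infty$ on $V_1$, and in that limit $u$ and $g$ converge to their pinned versions extended by zero.

Let $(\omega_t)_{t\in\mathbb R}$ be a stationary path with generator $-A=-H^\dagger$, and put $q_t=q_{\omega_t}$. Define

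$$G_t=\int_{-\infty}^t\kappa'\exp\Big(-\int_r^t(\kappa'+q_z)\,dz\Big)dr,\qquad U_t=\int_t^\infty\kappa\exp\Big(-\int_t^r(\kappa+q_z)\,dz\Big)dr.$$

These processes are jointly stationary, Lipschitz, at most one and bounded away from zero. Their right derivatives are

$$G'=\kappa'-(\kappa'+q_t)G,\qquad U'=(\kappa+q_t)U-\kappa.$$

The variable $G_0$ depends on the past and $U_0$ on the future. Given $\omega_0=v$, they are independent, with means $g_v$ and $u_v$. Consequently

$$-E[G_0U_0']=\langle g,\ \kappa\mathbf 1-(\kappa+q)u\rangle=\langle g,Au\rangle.\tag{13}$$

Let $Y=GU$. The terms containing $q_t$ cancel in its derivative:

$$Y'=\kappa'U-\kappa Y/U-(\kappa'-\kappa)Y.$$

For fixed $Y>0$, the right side is strictly increasing in $U>0$. It has a unique zero $\theta(Y)>0$, which is smooth in $Y$. Hence

$$Y'\,\big(\log U-\log\theta(Y)\big)\ge0.\tag{14}$$

The process

$$Y\log U-\int_1^Y\log\theta(r)\,dr$$

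is bounded, stationary and Lipschitz, so its derivative has mean zero. That derivative is the left side of (14) plus $YU'/U=GU'$. Thus $-E[G_0U_0']\ge0$, and (13) gives the claim. ∎

## Appendix B. Numerical Precision

### B.1 Rounding Configurations to Labels

Let $h\ge1$ bound every $t_d$ and every expected hitting time of a single router within its domain. Hitting times solve rational linear systems, so we can take $\log h$ polynomial in the input size. Searching an empty domain is useless, so $D^*\in[0,2Mh]$.

Put $\xi=\delta/(10n)$. Take $\zeta\le1/(7n)$ with $1/\zeta$ an integer, and let the grid extend just beyond $2h/\zeta$.

If $S_d$ is empty, replace its timer by $\zeta$. Otherwise replace $T$ by $\lceil\min\{T,h/\zeta\}\rceil_{\mathcal G}$. For either kind of timer:

- a timer of at least $h/\zeta$ misses a nonempty set with probability at most $\zeta$;
- a timer equal to $\zeta$ has mean search time at most $\zeta$;
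- enlarging a timer by at most a factor $1+\xi$ enlarges the mean search time by at most that factor, and does not increase the miss probability.

Rounding the new mean search time and miss probability up to the grid therefore gives

$$\hat a\le\min\{3h,\ (1+\xi)^2a+3\zeta\},\qquad \hat\beta\le(1+\xi)\beta+3\zeta.$$

Let $\rho=(1+\xi)^2$, and let $n_d$ be the size of the subtree at $d$. We claim that

$$o(j_d)\le\rho^{n_d}(\beta_d\lambda_d+7n_d\zeta).$$

By induction,

$$\lambda(j_d)\le\rho^{n_d-1}\big(\lambda_d+7(n_d-1)\zeta\big)\le2\rho^{n_d-1}.$$

The claim then follows from $o(j_d)\le(1+\xi)\hat\beta\lambda(j_d)+\zeta$.

Since $\rho^{n}\le1+\delta$, the labeled delay and load are at most $1+\delta$ times their true values, plus $O(n^2h\zeta)$. Choose $\zeta$ so that this error is at most $\eta'/C$. The grid has $O(\xi^{-1}\log(h/\zeta))$ points, as required.

### B.2 Computing the Weights

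Let $\bar y_v$ be the least multiple of $\zeta$ that is at least $x_v/(1-\varepsilon)+\zeta$. Pin the routers with $\bar y_v\ge1$. On $V_0$ we then have $\zeta\le\bar y_v\le1-\zeta$. Consider

$$f(z)=\log\det\big(A+\kappa+\operatorname{diag}(e^{z})\big)-\sum_{v\in V_0}\bar y_vz_v.$$

By (3), its gradient is $y-\bar y$ for $q=e^z$. Its Hessian is the covariance matrix of $\mathbf 1_F$. So $f$ is convex, and its gradient is $|V|$-Lipschitz. It has a minimizer, by the argument of Proposition 4.2.

The occupation-time interpretation of $W$ gives

$$\frac{q_v}{q_v+\kappa+A_{vv}}\le y_v\le\frac{q_v}{q_v+\kappa}.$$

At the minimizer, therefore, $\kappa\zeta\le q_v\le(\kappa+A_{vv})/\zeta$.

Minimize $f$ over this box to additive accuracy $\zeta^2/(8|V|)$, which takes polynomial time [16]. The gradient then has norm at most $\zeta/2$. Rounding $q$ to positive rationals of polynomial length keeps $|y_v-\bar y_v|\le\zeta$. The resulting pair covers $x$, satisfies (11), and depends on $x$ only through $\bar y$.
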